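\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\XX}{\mathcal X}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\xb}{\overline{x}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\rm(\theenumi)}

\begin{document}
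\title{\sffamily A self-tuning variable metric forward--backward--forward
algorithm and the price of $m$ unknown step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of the metric in the forward--backward--forward algorithm for an inclusion $0\in Ax+Bx$ on a product of $m$ Hilbert spaces, where $A$ is separable and maximally monotone. We assume that, in some unknown metric with one weight per factor, $B$ is Lipschitzian and $A+B$ is strongly monotone at the solution, with condition number $\kappa$. Given $\kappa$ and a crude range for the weights, a variable metric algorithm which uses only ordinary resolvents halves the error in $O(\kappa\sqrt m+m)$ evaluations, up to logarithmic factors. For $\log\kappa\lesssim m\leq\kappa$ and factors of large dimension, we prove that every method, even a randomized one, needs $\Omega(\kappa\sqrt{m/\log\kappa})$ evaluations. If $B$ is cocoercive in the unknown metric, the same algorithm with a different parameter needs only $O(\kappa+m)$ evaluations, up to logarithmic factors.
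\end{abstract}

\section{Introduction}

The forward--backward--forward algorithm \cite{Tseng} finds a zero of $A+B$, where $A$ is maximally monotone and $B$ is monotone and Lipschitzian. Since $B$ need not be cocoercive, it can contain the skew couplings which arise in primal--dual formulations \cite{BC11,CP12}. V\~u \cite{Vu} showed that the algorithm still converges when the metric changes along the iterations, subject to a summability condition, as had been done for the forward--backward algorithm in \cite{CV14}. On a product of $m$ spaces, this allows each block to have its own step size, at no extra cost in the resolvents.

The purpose of a variable metric is speed, and \cite{Vu} does not say how the step sizes should be chosen to obtain it. Suppose that some choice of $m$ weights gives the problem condition number $\kappa$ (Problem~\ref{p:1}). A user who knows these weights halves the error in $O(\kappa)$ evaluations. We ask what this costs a user who knows $\kappa$, but knows of the weights only that they lie in an interval $[\alpha,\beta]$. A grid search multiplies the cost by a factor exponential in $m$. With $\widetilde O$ hiding powers of $\log(2m\kappa\beta/\alpha)$, our results are the following.
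\begin{enumerate}
\item A deterministic variable metric forward--backward--forward algorithm halves the error in $\widetilde O(\kappa\sqrt m+m)$ evaluations of $B$ and of the resolvents of the blocks of $A$ (Theorem~\ref{t:up}).
\item If $\log\kappa\lesssim m\leq\kappa$ and the blocks have large dimension, every method needs $\Omega(\kappa\sqrt{m/\log\kappa})$ evaluations of $B$. This holds for randomized methods, with $A=0$, $B$ strongly monotone, and $\beta/\alpha=m$ (Theorem~\ref{t:low}).
\item If $B$ is cocoercive in the unknown metric, $\widetilde O(\kappa+m)$ evaluations suffice (Theorem~\ref{t:up}).
\end{enumerate}
In the range of (ii), the price of $m$ unknown step sizes is therefore a factor $\sqrt m$, up to logarithms, and it is due to the lack of cocoercivity. The reason is that a skew coupling between two blocks restricts only the product of their step sizes. An instability does not tell which of the two is too large.

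Adaptive rules for a single step size go back to \cite{Tseng}; see \cite{Ou} for recent work. For primal--dual methods, diagonal metrics are computed from the entries of a known matrix in \cite{PC11}, and primal and dual step sizes are balanced adaptively in \cite{Gold}. Adaptive methods for variational inequalities with sublinear gap bounds are given in \cite{Ene}. The earlier work closest to our question concerns minimization. For smooth strongly convex functions on $\RR^m$, multidimensional backtracking \cite{Kunst} attains the rate of gradient descent in the best diagonal metric up to a factor $\sqrt{2m}$. See also \cite{Gao,Zhang,Tyurin} for unknown scalings in convex minimization, and \cite{Jamb} for positive definite linear systems. Those works rely on an objective function or on a symmetric matrix. We are not aware of an earlier counterpart of (i) or (ii) for operators which are not cocoercive.

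Section~\ref{s:2} fixes the notation and the problem. The algorithm is analyzed in Section~\ref{s:3}, and the lower bound is proved in Section~\ref{s:4}. In Section~\ref{s:5}, the algorithm is applied to the composite inclusions of \cite{CP12,Vu}.

\section{Notation and background}\label{s:2}

We follow the terminology of \cite{livre}. Throughout, $\KK=\HH_1\oplus\cdots\oplus\HH_m$ is a direct sum of real Hilbert spaces, called blocks. A \emph{block metric} is an operator $U=\diag(\gamma_1,\dots,\gamma_m)\colon x\mapsto(\gamma_ix_i)_i$ with all $\gamma_i>0$, and $\|x\|_U^2=\sum_i\gamma_i\|x_i\|^2$. If $A\colon x\mapsto A_1x_1\times\cdots\times A_mx_m$ with each $A_i$ maximally monotone, then $J_{UA}x=(J_{\gamma_iA_i}x_i)_i$, and each $J_{\gamma_iA_i}=(\Id+\gamma_iA_i)^{-1}$ is nonexpansive. Relative to a block metric $D$, an operator $B\colon\KK\to\KK$ is $\lambda$-Lipschitzian, $\sigma$-strongly monotone, or cocoercive if, respectively, for all $x$ and $y$,
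\begin{gather*}
\|Bx-By\|_{D^{-1}}\leq\lambda\|x-y\|_D,\qquad
\scal{Bx-By}{x-y}\geq\sigma\|x-y\|_D^2,\\
\scal{Bx-By}{x-y}\geq\|Bx-By\|_{D^{-1}}^2 .
\end{gather*}
The constants in $O(\cdot)$ are absolute, and $t_+=\max\{t,0\}$.

\begin{problem}\label{p:1}
Let $A$ be as above, let $B\colon\KK\to\KK$, let $\kappa\geq1$, let $0<\alpha\leq\beta$, and set $\chi=\beta/\alpha$. Suppose that there exist $\xb\in\zer(A+B)$ and $D=\diag(d_1,\dots,d_m)$, with all $d_i\in[\alpha,\beta]$, such that $B$ is $1$-Lipschitzian relative to $D$ and
\begin{equation}\label{e:S}
(\forall(x,u)\in\gra(A+B))\quad\scal{u}{x-\xb}\geq\kappa^{-1}\|x-\xb\|_D^2 .
\end{equation}
The problem is to approximate $\xb$, knowing $\kappa$, $\alpha$, and $\beta$, but not $D$.
\end{problem}

An \emph{evaluation} is one application of $B$, or of $J_{UA}$ for a block metric $U$. The next inequality is classical \cite{SS99,Tseng}.

\begin{lemma}\label{l:fbf}
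In Problem~\ref{p:1}, let $U$ be a block metric, let $x,p'\in\KK$, and set $p=J_{UA}(x-UBp')$, $w=Bp-Bp'$, and $x^+=p-Uw$. Then
\[
\|x^+-\xb\|_{U^{-1}}^2\leq\|x-\xb\|_{U^{-1}}^2-2\kappa^{-1}\|p-\xb\|_D^2
-\|p-x\|_{U^{-1}}^2+\|w\|_U^2 .
\]
\end{lemma}
\begin{proof}
We have $u=U^{-1}(x-x^+)\in(A+B)p$. Expanding around $p$ gives $\|x^+-\xb\|_{U^{-1}}^2-\|x-\xb\|_{U^{-1}}^2=\|w\|_U^2-\|p-x\|_{U^{-1}}^2-2\scal{u}{p-\xb}$. Now apply \eqref{e:S}.
\end{proof}

For $p'=x$, the map $x\mapsto x^+$ is the error-free iteration of \cite{Vu}. If also $U=D^{-1}/2$, the lemma yields $\|x^+-\xb\|_D^2\leq(1-3/(8\kappa))\|x-\xb\|_D^2$. This is the $O(\kappa)$ benchmark.

We shall use two other standard facts. By Kirszbraun's theorem \cite{Kirsz}, a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space. By Hoeffding's inequality, if $\sigma_1,\dots,\sigma_k$ are independent uniform signs, $w\in\RR^k$, and $t>0$, then $\sum_jw_j\sigma_j>t(\sum_jw_j^2)^{1/2}$ has probability at most $e^{-t^2/2}$.

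\section{Self-tuning forward--backward--forward splitting algorithm}\label{s:3}

Each block carries two positive numbers $g_i$ and $h_i$, which never decrease. At all times they determine a radius, a step size, and the metric:
\begin{equation}\label{e:par}
r_i=h_i/g_i,\qquad\gamma_i=h_i/g_i^2,\qquad U=\diag(\gamma_1,\dots,\gamma_m).
\end{equation}
We increase $g_i$ when block $i$ takes part in an instability, and $h_i$ when it has traveled a distance $r_i$. Instabilities are located by repeating the backward step, which acts as a power iteration.

\begin{algorithm}[one step from $x$]\label{a:step}
Let $f$ be the number of rejections so far, and set $p^0=x$. For $k=0,1,\dots$, compute
\[
p^{k+1}=J_{UA}(x-UBp^k),\quad w^k=Bp^{k+1}-Bp^k,\quad
e_k=\Big(\sum_{i=1}^m\frac{\|w_i^k\|^2}{g_i^2}\Big)^{1/2},\quad
Z_k=\sum_{j=0}^k4^je_j^2,
\]
and apply the following tests in order.
\begin{enumerate}
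\item If $\|w^k\|_U\leq\|p^{k+1}-x\|_{U^{-1}}$ and $e_k\leq1/2$, \emph{accept}: return $p=p^{k+1}$ and $x^+=p-Uw^k$.
\item If $Z_k\geq(f+2)^2e_0^2$, \emph{reject}: return the probability vector $a$ given by $a_i=Z_k^{-1}\sum_{j=0}^k4^j\|w_i^j\|^2/g_i^2$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}\label{a:main}
Let $z\in\KK$, let $\tau\geq1$ be an integer, and set
\[
\ell=32+6\lceil\log_2(m\kappa\chi)\rceil,\qquad
\delta(z)=\|z-J_{A/\beta}(z-Bz/\beta)\|,\qquad
\pi_t=\frac{2(\tau+1-t)}{\tau(\tau+1)} .
\]
If $\delta(z)=0$, return $z^+=z$. Otherwise set $c=z$, $f=0$, and, for every $i$,
\[
h_i=h_\circ=\frac{\alpha\,\delta(z)^2}{9m\chi},\qquad g_i=g_\circ=\sqrt{\alpha h_\circ}.
\]
Then perform \emph{rounds}. A round starts from $x^0=c$ and, for $t=1,\dots,\tau$, applies Algorithm~\ref{a:step} to $x^{t-1}$ to obtain $(\widehat p^{\,t},x^t)=(p,x^+)$.
\begin{enumerate}
\item If a step is rejected, the round ends at once. Increase $f$ by $1$ and set, for every $i$,
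\[
g_i\leftarrow\sqrt{1+a_i}\,g_i,\qquad c_i\leftarrow z_i+(c_i-z_i)/\sqrt{1+a_i}.
\]
\item Otherwise the round is \emph{complete}. Set $y=\sum_t\pi_tx^t$ and $q=\sum_t\pi_t\widehat p^{\,t}$. Set $c\leftarrow c+\omega(y-c)$, with the largest $\omega\in[0,1]$ which keeps $\|c_i-z_i\|\leq r_i$ for all $i$. Then \emph{reset} every block such that $\|c_i-z_i\|=r_i$:
\[
h_i\leftarrow2h_i,\qquad c_i\leftarrow z_i .
\]
\end{enumerate}
Stop as soon as $\sum\omega\geq m\ell$, and return $z^+=\sum\omega q/\sum\omega$. These sums run over the complete rounds.
\end{algorithm}

\begin{theorem}\label{t:up}
In Problem~\ref{p:1}, suppose that one of the following is satisfied:
\begin{enumerate}
\item[\rm(a)] $\tau=\lceil1360\,\ell\kappa/\sqrt m\,\rceil$.
\item[\rm(b)] $B$ is cocoercive relative to $D$ and $\tau=\lceil1360\,\ell^2\kappa/m\rceil$.
\end{enumerate}
Then the following hold for every $z\in\KK$.
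\begin{enumerate}
\item Algorithm~\ref{a:main} stops after $O(\ell^3\kappa\sqrt m+\ell^2m)$ evaluations in case {\rm(a)}, and after $O(\ell^4\kappa+\ell^2m)$ evaluations in case {\rm(b)}.
\item $\|z^+-\xb\|_D\leq\frac12\|z-\xb\|_D$.
\end{enumerate}
\end{theorem}

\begin{proof}
After a translation, $z=0$. Set $R=\|\xb\|_D$, $\delta=\delta(0)$, and $p=J_{A/\beta}(-B0/\beta)$. Since $\xb=J_{A/\beta}(\xb-B\xb/\beta)$, we have $\|p-\xb\|_D\leq2R$. On the other hand, $-\beta p+Bp-B0\in(A+B)p$, so \eqref{e:S} gives $\|p-\xb\|_D\leq\kappa(\beta/\sqrt\alpha+\sqrt\beta)\delta$. Hence
\begin{equation}\label{e:init}
\tfrac13\sqrt\alpha\,\delta\leq R\leq3\kappa\chi\sqrt\alpha\,\delta,
\quad\text{that is,}\quad m\chi h_\circ\leq R^2\leq81m\kappa^2\chi^3h_\circ .
\end{equation}
We may thus assume that $\delta>0$. We first derive estimates which are valid as long as
\begin{equation}\label{e:H}
(\forall i)\quad g_i\leq2^\ell g_\circ\quad\text{and}\quad h_i\leq2^\ell h_\circ,
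\end{equation}
and then show that \eqref{e:H} never fails. Under \eqref{e:H}, each block has been reset at most $\ell$ times. Since $t\leq\log_2(1+t)$ on $[0,1]$, we also have
\begin{equation}\label{e:suma}
(\forall i)\quad\sum_{\text{rejections}}a_i\leq2\ell,\qquad\text{hence}\qquad f\leq2m\ell .
\end{equation}
Let $\widehat r_i$ be the largest value taken so far by $r_i$, and set
\[
\Gamma=\sum_i\frac{g_i^2}{d_i},\qquad H=\sum_ih_i,\qquad
\varrho^2=\sum_id_i\widehat r_i^{\,2},\qquad Q=\sum\omega\|q-\xb\|_D^2 .
\]
Initially $r_i^2=h_\circ/\alpha$, so that $\Gamma\leq mh_\circ=H\leq\varrho^2\leq R^2$.

\medskip\noindent\emph{Step 1: Algorithm~\ref{a:step} uses $O(\ell)$ evaluations.}
By \eqref{e:H}, $4^{-\ell}\leq\alpha\gamma_i\leq2^\ell$. Hence $B$ is $\Theta$-Lipschitzian relative to $U^{-1}$, where $\Theta=\max_i\gamma_id_i\leq2^\ell\chi$. Moreover, $h_\circ e_k^2\leq\|w^k\|_U^2\leq2^\ell h_\circ e_k^2$. By Lemma~\ref{l:fbf} and the acceptance test, the current point $x$ satisfies $\|x-\xb\|_{U^{-1}}\leq\|c-\xb\|_{U^{-1}}$. This is at most $2^{O(\ell)}\sqrt{h_\circ}$, by \eqref{e:init} and $\|c_i\|\leq r_i$. Since $\xb=J_{UA}(\xb-UB\xb)$, we get $\|w^0\|_U\leq\Theta(\Theta+2)\|x-\xb\|_{U^{-1}}$, and therefore $e_0\leq2^{O(\ell)}$.

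Suppose that neither test succeeds at index $k$. Then $0<2^ke_k<(f+2)e_0$, so it suffices to show that $e_0\leq2^{O(\ell)}e_k$. This is clear if $e_k>1/2$. Otherwise $\|p^{k+1}-x\|_{U^{-1}}<\|w^k\|_U$. Setting $T=J_{UA}(x-UB\,\cdot)$, we then obtain
\[
\|p^1-x\|_{U^{-1}}\leq\|Tx-Tp^{k+1}\|_{U^{-1}}+\|Tp^{k+1}-Tp^k\|_{U^{-1}}+\|p^{k+1}-x\|_{U^{-1}}
\leq(\Theta+2)\|w^k\|_U .
\]
Thus $\|w^0\|_U\leq\Theta(\Theta+2)\|w^k\|_U$, as required.

\medskip\noindent\emph{Step 2: an energy inequality.}
For the current parameters, define
\[
V(x)=\sum_iV_i(x_i),\qquad V_i(x_i)=\gamma_i^{-1}\big(\tfrac12\|x_i\|^2-\scal{x_i}{\xb_i}\big).
\]
This convex function differs from $\frac12\|\cdot-\xb\|_{U^{-1}}^2$ by a constant. Initially $V(c)=0$, and at all times $V_i(c_i)\geq-g_i\|\xb_i\|$, since $\|c_i\|\leq r_i$. We follow $V(c)$ through the three kinds of update.

A rejection divides $c_i$ and $r_i$ by $\sqrt{1+a_i}$, and $\gamma_i$ by $1+a_i$. The quadratic term of $V_i(c_i)$ is unchanged. The linear term, whose absolute value is at most $g_i\|\xb_i\|$, is multiplied by $\sqrt{1+a_i}$. So $V_i(c_i)$ increases by at most $\|\xb_i\|$ times the increase of $g_i$.

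Just before a reset, $V_i(c_i)\geq h_i/2-g_i\|\xb_i\|$. After it, $V_i(c_i)=0$, and $H$ has increased by the former value of $h_i$.

In a complete round, Lemma~\ref{l:fbf} gives $V(x^t)\leq V(x^{t-1})-\kappa^{-1}\|\widehat p^{\,t}-\xb\|_D^2$. Set $\Pi_t=\sum_{s\geq t}\pi_s$. Then $\pi_t^2/\Pi_t\leq4/\tau^2$, so convexity and the Cauchy--Schwarz inequality yield
\[
V(c)-V(y)\geq\frac1\kappa\sum_t\Pi_t\|\widehat p^{\,t}-\xb\|_D^2\geq\frac{\tau}{4\kappa}\|q-\xb\|_D^2 .
\]
The move toward $y$ decreases $V(c)$ by at least $\omega$ times this quantity. Adding up all these changes, we obtain
\[
\frac{\tau Q}{4\kappa}+\frac{H-mh_\circ}{2}\leq(\ell+2)\sum_ig_i\|\xb_i\|\leq2\ell\sqrt\Gamma R .
\]
Therefore
\begin{equation}\label{e:energy}
Q\leq8\ell\kappa\tau^{-1}\sqrt\Gamma R\qquad\text{and}\qquad H\leq R^2+4\ell\sqrt\Gamma R .
\end{equation}

\medskip\noindent\emph{Step 3: the radii.}
The test $e_k\leq1/2$ gives $\|x_i^t-\widehat p_i^{\,t}\|\leq r_i/2$, hence $\|y_i-q_i\|\leq r_i/2$. By convexity, the move toward $y$ increases $\phi_i=(\|c_i\|-r_i/2)_+^2$ by at most $\omega\|q_i\|^2$. Rejections and resets do not increase $\phi_i$. Thus $\phi_i\leq\sum\omega\|q_i\|^2$ at all times. The radius $r_i$ increases only at a reset, and its new square is then $16$ times the value of $\phi_i$ just before the reset. Hence $\widehat r_i^{\,2}\leq h_\circ/\alpha+16\sum\omega\|q_i\|^2$. Since $\sum\omega\leq2m\ell$,
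\begin{equation}\label{e:rad}
\varrho^2\leq R^2+16\sum\omega\|q\|_D^2\leq65m\ell R^2+32Q .
\end{equation}

\medskip\noindent\emph{Step 4: the rejections.}
A rejection at index $k$ increases $\Gamma$ by
\[
\sum_i\frac{a_ig_i^2}{d_i}=\frac1{Z_k}\sum_{j=0}^k4^j\|w^j\|_{D^{-1}}^2 .
\]
The term $j=0$ is at most $e_0^2\Gamma/Z_k\leq\Gamma/(f+2)^2$. For $j\geq1$, nonexpansiveness of each resolvent gives
\begin{equation}\label{e:block}
\|p_i^{j+1}-p_i^j\|\leq\gamma_i\|w_i^{j-1}\|=r_i\|w_i^{j-1}\|/g_i .
\end{equation}
Since $\|w^j\|_{D^{-1}}\leq\|p^{j+1}-p^j\|_D$, the terms $j\geq1$ add up to at most $4\sum_id_ir_i^2a_i$. In case (b), we can use instead $\|w^j\|_{D^{-1}}^2\leq\scal{w^j}{p^{j+1}-p^j}$. By \eqref{e:block} and the Cauchy--Schwarz inequality, these terms then add up to at most
\[
\frac2{Z_k}\sum_ih_i\sum_{j=1}^k\frac{2^j\|w_i^j\|}{g_i}\,\frac{2^{j-1}\|w_i^{j-1}\|}{g_i}\leq2\sum_ih_ia_i .
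\]
Now $\prod_{f\geq0}(1+(f+2)^{-2})<2$. In view of \eqref{e:suma},
\begin{equation}\label{e:gam}
\Gamma\leq18\ell\varrho^2,\qquad\text{and, in case (b),}\qquad\Gamma\leq10\ell H .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
In case (a), \eqref{e:energy} and \eqref{e:gam} give $Q\leq\sqrt{m\ell}\,\varrho R/40$. Then \eqref{e:rad} gives $\varrho\leq9\sqrt{m\ell}\,R$. In case (b), they give $\Gamma\leq10\ell R^2+40\ell^2\sqrt\Gamma R$, hence $\sqrt\Gamma\leq41\ell^2R$. In both cases we obtain
\begin{equation}\label{e:fin}
Q\leq m\ell R^2/4,\qquad\sqrt\Gamma\leq41\ell^2\sqrt m\,R,\qquad H\leq165\ell^3\sqrt m\,R^2 .
\end{equation}
Since $g_i\leq\sqrt{\beta\Gamma}$ and $h_i\leq H$, it follows from \eqref{e:init} that
\[
\max\{g_i/g_\circ,\;h_i/h_\circ\}\leq2^{14}\ell^3(m\kappa\chi)^3\leq2^{\ell-1}.
\]
A round at most doubles $g_i$ and $h_i$, so \eqref{e:H} still holds after the next round. By induction, it holds throughout.

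(i): There are at most $2m\ell$ rejections and at most $m\ell$ rounds with $\omega=1$. Every round with $\omega<1$ resets a block, so there are at most $m\ell$ of those. By Step~1, the number of evaluations is $O(m\ell^2\tau)$.

(ii): By convexity and \eqref{e:fin}, $\|z^+-\xb\|_D^2\leq Q/\sum\omega\leq R^2/4$.
\end{proof}

\begin{remark}\ 
\begin{enumerate}
\item Iterating $z\mapsto z^+$ gives strong convergence to $\xb$, with relative error $\varepsilon$ after $\lceil\log_2(1/\varepsilon)\rceil$ calls. Monotonicity of $B$ is not needed beyond \eqref{e:S}. We have not tried to optimize the constants or the powers of $\ell$.
\item The knowledge of $\kappa$ can be dispensed with. For $\kappa'=1,2,4,\dots$, start from $z$ and make $\lceil\log_2(9\kappa'\chi/\varepsilon)\rceil$ successive calls with $\kappa'$ in place of $\kappa$. Abandon $\kappa'$ if a call exceeds its budget in Theorem~\ref{t:up}(i). Stop if the result $x$ satisfies $\delta(x)\leq\varepsilon\delta(z)$. By \eqref{e:init}, this happens at the latest when $\kappa'\geq\kappa$, and it implies that $\|x-\xb\|_D\leq9\kappa\chi\varepsilon\|z-\xb\|_D$.
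\item A step accepted at $k=0$ is a step of the algorithm of \cite{Vu}. The inner fixed point iteration is that of \cite{Nem04}, and the first acceptance inequality is a relative error test of the type used in \cite{SS99,Tseng}. The accumulation of squares in $g_i$ is in the spirit of \cite{Duchi}, and the resets resemble the reward doubling of \cite{SM12}.
\end{enumerate}
\end{remark}

\section{A lower bound for monotone Lipschitzian operators}\label{s:4}

A \emph{method with $T$ evaluations} chooses $T$ points in succession, observes $B$ at each of them, and returns a point $\widehat x$. Each choice is an arbitrary measurable function of the earlier observations and of a random seed.

\begin{theorem}\label{t:low}
There exist absolute constants $\mathsf c,\mathsf C>0$ with the following property. Let $\kappa\geq\mathsf C$, let $m\geq\mathsf C\log\kappa$, and let $\HH_1=\cdots=\HH_m=\RR^M$, with $M$ large enough in terms of $\kappa$ and $m$. For every method with
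\[
T\leq\mathsf c\,\kappa\sqrt{\min\{m/\log\kappa,\;\kappa\}}
\]
evaluations, there is an instance of Problem~\ref{p:1} on which $\|\widehat x-\xb\|_D>\frac12\|\xb\|_D$ with probability at least $3/4$. In this instance, $A=0$, $\alpha=m^{-1/2}$, $\beta=m^{1/2}$, and $B$ is $\kappa^{-1}$-strongly monotone relative to $D$ on all of $\KK$.
\end{theorem}

The instance consists of $p$ links in series. A link contains $k$ skew chains, and the even and odd coordinates of a chain lie in different blocks. A hidden bit at the far end of the chain decides which of these two blocks carries the solution. A shortcut to the next link opens at points which are correlated with the $k$ bits. A method which does not know the bits is unlikely to find such a point, and must follow the chains. Chain operators and random embeddings are standard tools for lower bounds \cite{Nem92,Carmon}. The shortcut is built in Lemma~\ref{l:hub}.

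Fix integers $k\geq1$ and $N\geq\Lambda\geq2$, and set
\[
p=\Lambda^2,\qquad\theta=1/100,\qquad\rho=\sqrt{1-\theta/p}.
\]
We equip $\RR^k$ with the scalar product $\scal ab=k^{-1}\sum_ja(j)b(j)$. Products of vectors of $\RR^k$ are componentwise, and $\one=(1,\dots,1)$. Let $\XX=\RR\oplus(\RR^k)^3\oplus\RR$, with generic element $\xi=(u,a,e,o,v)$, and let $\XX_0=\{\xi\in\XX\mid v=0\}$. For $s\in\{0,1\}^k$, set
\begin{gather*}
\xi_s=(1,s,s,\one-s,\rho),\qquad\zeta_s=(\tfrac1{16},s-\one,0,0,-\tfrac\rho{16}),\\
\psi_s(\xi)=\scal{a+\tfrac12(e-o-u\one)}{2s-\one}-\tfrac\theta2\|\xi\|,\qquad
C_s=\{\xi\in\XX_0\mid\psi_s(\xi)\leq0\},
\end{gather*}
and let $\Pi_s$ be the projector onto $\{\xi_s\}^\perp$. The following operator does not depend on $s$:
\[
H^0\xi=\big(\tfrac7{16}u-\tfrac12\scal{e+o}{\one}-\theta\|\xi\|,\;a-u\one,\;e,\;o,\;0\big).
\]

\begin{lemma}\label{l:hub}
For every $s\in\{0,1\}^k$, there exists an $O(1)$-Lipschitzian operator $H_s\colon\XX\to\XX$ such that $H_s=H^0$ on $C_s$, $H_s(t\xi_s)=t\zeta_s$ for all $t\geq0$, and, for all $\xi,\xi'\in\XX$,
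\begin{equation}\label{e:hub}
\scal{H_s\xi-H_s\xi'}{\xi-\xi'}\geq\frac{\theta}{64p}\|\xi-\xi'\|^2+\theta\|\Pi_s(\xi-\xi')\|^2 .
\end{equation}
Moreover, $H^0$ is $3$-Lipschitzian and satisfies \eqref{e:hub} on $\XX_0$.
\end{lemma}
\begin{proof}
The linear part of $H^0$ has norm at most $2+1/\sqrt2$, and the remaining term is $\theta$-Lipschitzian. On $\XX_0$, the quadratic form of the linear part is at least $\frac7{16}u^2-\sqrt{3/2}\,|u|y+y^2$, where $y^2=\|a\|^2+\|e\|^2+\|o\|^2$. The matrix of this form in $(|u|,y)$ has determinant $1/16$ and trace $23/16$, so its eigenvalues are at least $1/23$. Since $1/23\geq4\theta$, $H^0$ is $3\theta$-strongly monotone on $\XX_0$. This proves the last assertion.

We have $\scal{\zeta_s}{\xi_s}=\theta/(16p)$, $2\leq\|\xi_s\|^2\leq4$, and $\|\zeta_s\|^2\leq2$. Hence $\zeta_s=\lambda\xi_s+\zeta^\perp$, where $\zeta^\perp\perp\xi_s$ and $\theta/(64p)\leq\lambda\leq\theta/(32p)$. Define
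\[
G\xi=\lambda\xi+\theta\Pi_s\xi+\|\xi_s\|^{-2}\big(\scal{\xi}{\xi_s}\zeta^\perp-\scal{\xi}{\zeta^\perp}\xi_s\big).
\]
The last term is skew, $\|G\|\leq2$, $G\xi_s=\zeta_s$, and $G^*\xi_s=2\lambda\xi_s-\zeta_s$. Set $F=H^0-G$ on $C_s$ and $F=0$ on the ray $\RR_+\xi_s$. These two sets meet only at $0$, where the definitions agree. We claim that, on their union,
\begin{equation}\label{e:coco}
\scal{F\xi-F\xi'}{\xi-\xi'}\geq\frac{\theta}{25}\|F\xi-F\xi'\|^2 .
\end{equation}
This is trivial on the ray. It holds on $C_s$, where $F$ is $5$-Lipschitzian and $\theta$-strongly monotone. Next, expanding the definitions shows that
\[
(\forall\xi\in\XX_0)\quad\scal{H^0\xi}{\xi_s}+\scal{\zeta_s}{\xi}=\psi_s(\xi)-\tfrac\theta2\|\xi\| .
\]
For $\xi\in C_s$, it follows that $\scal{F\xi}{\xi_s}\leq-\frac\theta2\|\xi\|+4\lambda\|\xi\|\leq0$. Since $0\in C_s$, we get $\scal{F\xi}{\xi-t\xi_s}\geq\scal{F\xi}{\xi}\geq\frac\theta{25}\|F\xi\|^2$ for $t\geq0$. This proves \eqref{e:coco}, which says that $\Id-\frac{2\theta}{25}F$ is nonexpansive. By Kirszbraun's theorem, $F$ has an extension satisfying \eqref{e:coco} on $\XX$. The extension is monotone and $(25/\theta)$-Lipschitzian, and we take $H_s=G+F$.
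\end{proof}

We now assemble the links. Let $\EE$ be the Euclidean space of families
\[
x=\big((u_l)_{1\leq l\leq p+1},\,(z_{l,t})_{1\leq l\leq p,\;0\leq t\leq2N}\big),\qquad u_l\in\RR,\quad z_{l,t}\in\RR^k,
\]
and fix $s_1,\dots,s_p\in\{0,1\}^k$. We split $\EE$ into $3kp+1$ blocks and define their weights $D$. The $u_l$ form one block, of weight $1$. For each $(l,j)$ there are three blocks, namely $z_{l,0}(j)$, $(z_{l,2t}(j))_{1\leq t\leq N}$, and $(z_{l,2t-1}(j))_{1\leq t\leq N}$. Their weights are
\begin{equation}\label{e:wts}
(1,\Lambda^{-1},\Lambda)\ \text{ if }s_l(j)=1,\qquad(\Lambda,\Lambda,\Lambda^{-1})\ \text{ if }s_l(j)=0 .
\end{equation}
Set $e_l=N^{-1}\sum_{t=1}^Nz_{l,2t}$, $o_l=N^{-1}\sum_{t=1}^Nz_{l,2t-1}$, and $L_lx=(u_l,z_{l,0},e_l,o_l,u_{l+1})\in\XX$. Define a projector $Q_l$ and a skew operator $S_l$ on $\EE$ by
\begin{gather*}
(Q_lx)_{l,2t}=z_{l,2t}-e_l,\qquad(Q_lx)_{l,2t-1}=z_{l,2t-1}-o_l\qquad(1\leq t\leq N),\\
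(S_lx)_{l,t}=c_tz_{l,t+1}-c_{t-1}z_{l,t-1}\qquad(0\leq t\leq2N),
\end{gather*}
all other components being zero. Here $c_{-1}=c_{2N}=0$, $c_{2N-1}=s_l$, and $c_t=\one$ otherwise. Let $b_l$ be the unit vector of the coordinate $u_l$, and set
\[
T_l=L_l^*H_{s_l}L_l+S_l+\frac{Q_l}N,\qquad T_l^0=L_l^*H^0L_l+S_l+\frac{Q_l}N,\qquad
B_*x=\sum_{l=1}^pT_lx+\frac{u_{p+1}b_{p+1}-b_1}{16}.
\]

We also need truncations of $B_*$. Write $n\in\{1,\dots,pN\}$ as $n=(l-1)N+t$ with $1\leq t\leq N$, and set $l(n)=l$. Let $I_n$ be the set of scalar coordinates in $u_1,\dots,u_l$, in all $z_{l',t'}$ with $l'<l$, and in $z_{l,0},\dots,z_{l,t}$. Let $I_0=\varnothing$, and let $P_n$ be the projector onto the coordinates in $I_n$. Define
\begin{gather*}
B_nx=P_n\Big(\sum_{l'<l}T_{l'}+T_l^0\Big)(P_nx)-\frac{b_1}{16}+\frac{x-P_nx}{N},\\
\Delta_n(x)=\max\Big\{\max_{\iota\notin I_{n-1}}|x_\iota|,\ \max_{l'\geq l}\big(\psi_{s_{l'}}(L_{l'}x)\big)_+\Big\}.
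\end{gather*}
Since $P_n$ deletes $z_{l,2N}$, the operator $B_n$ depends on the bits only through $s_1,\dots,s_{l(n)-1}$. The functions $\Delta_n$ are Lipschitzian, vanish at $0$, and satisfy $\Delta_1\geq\Delta_2\geq\cdots$. Below, $K$ denotes various constants depending only on $k$, $\Lambda$, and $N$.

\begin{lemma}\label{l:chain}
The following hold.
\begin{enumerate}
\item Relative to $D$, the operators $B_*$ and $B_n$ are $\mathsf C_1$-Lipschitzian and $\theta/(64\Lambda N)$-strongly monotone, where $\mathsf C_1\geq1$ is an absolute constant.
\item The zero $x^*$ of $B_*$ is given by $u_l=\rho^{l-1}$, $z_{l,t}=u_ls_l$ for even $t$, and $z_{l,t}=u_l(\one-s_l)$ for odd $t$.
\item $\|B_nx-B_*x\|\leq K\Delta_n(x)$ for all $x\in\EE$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): All weights are at least $1/N$, and those of $u_l$ and $z_{l,0}$ are at least $1$. Hence $\sum_l\|L_lx\|^2\leq2\|x\|_D^2$ and $\|x\|^2/N\leq\|x\|_D^2$. By \eqref{e:wts}, the weights of two consecutive coordinates of a chain have product at least $1$, so $\sum_lS_l$ is $2$-Lipschitzian relative to $D$. As $P_n$ commutes with $D$, the Lipschitz bounds follow from Lemma~\ref{l:hub}.

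Now let $x=x'-x''$ and $\xi=L_lx$. By \eqref{e:hub},
\[
\scal{T_lx'-T_lx''}{x}\geq\frac{\theta}{64\Lambda N}\Big(\frac N\Lambda\|\xi\|^2+\Lambda N\|\Pi_{s_l}\xi\|^2+\Lambda\|Q_lx\|^2\Big).
\]
The vector $\xi_{s_l}$ vanishes in the components which come from blocks of weight $\Lambda$. The corresponding part of $\xi$ therefore has norm at most $\|\Pi_{s_l}\xi\|$. Splitting each even or odd block into its mean and the remainder, we see that the expression in parentheses dominates the contribution of $u_l$, $u_{l+1}$, and $(z_{l,t})_t$ to $\|x\|_D^2$. Summing over $l$ settles the case of $B_*$. The same estimate holds for $T_l^0$ on the range of $P_n$, where $u_{l+1}=0$. On the orthogonal complement of this range, $\|x\|^2/N\geq\|x\|_D^2/(\Lambda N)$. This settles the case of $B_n$.

(ii): We have $Q_lx^*=0$ and $H_{s_l}L_lx^*=H_{s_l}(u_l\xi_{s_l})=u_l\zeta_{s_l}$. Since $s_l(\one-s_l)=0$, the only component of $S_lx^*$ which can be nonzero is $(S_lx^*)_{l,0}=u_l(\one-s_l)$. Thus $T_lx^*=(u_lb_l-u_{l+1}b_{l+1})/16$, and the sum telescopes.

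(iii): Let $n=(l-1)N+t$, and suppose first that $\Delta_n(x)=0$. Then $T_{l'}x=0$ for $l'>l$. Also $L_lx\in C_{s_l}$, so $T_lx=T_l^0x$. The component of $T_l^0x$ along $b_{l+1}$ is zero. For $t'\geq1$, we have $(T_l^0x)_{l,t'}=(S_lx)_{l,t'}+z_{l,t'}/N$, which vanishes if $t'>t$. Hence $B_nx=B_*x$.

Both operators are Lipschitzian, so it remains to find, for arbitrary $x$, a zero of $\Delta_n$ within $K\Delta_n(x)$ of $x$. The point $x'=P_{n-1}x$ satisfies $\|x-x'\|\leq K\Delta_n(x)$, and it is a zero if $t=1$. If $t\geq2$, set $\nu=(\psi_{s_l}(L_lx'))_+\leq K\Delta_n(x)$ and subtract $2\nu(2s_l-\one)$ from the component $z_{l,0}$ of $x'$. This decreases $\psi_{s_l}(L_lx')$ by at least $(2-\theta)\nu$, and so produces a zero of $\Delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Set $\mathsf C_2=256\mathsf C_1/\theta$ and
\[
k=\big\lceil32\theta^{-2}\log(8\kappa^3)\big\rceil,\qquad
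\Lambda=\Big\lfloor\min\Big\{\frac{m-1}{3k},\frac{\kappa}{\mathsf C_2}\Big\}^{1/2}\Big\rfloor,\qquad
N=\Big\lfloor\frac{\kappa}{\mathsf C_2\Lambda}\Big\rfloor .
\]
For $\mathsf C$ large, $N\geq\Lambda\geq2$ and $3kp+1\leq m$. For $\mathsf c$ small, $T<n_0=\lfloor p/2\rfloor N$. Adding idle evaluations, we may regard $\widehat x$ as the $n_0$th point chosen by the method.

\medskip\noindent\emph{Step 1: the random instance.}
Choose $s_1,\dots,s_p$ independently and uniformly. Assign the blocks of $\EE$ to distinct blocks of $\KK$, which inherit their weights, and give weight $1$ to the other blocks. Independently of the bits, choose a linear isometry $\Phi\colon\EE\to\KK$ by sending the normalized coordinate vectors of each block to distinct, uniformly random basis vectors of its copy of $\RR^M$. Write $B_{pN+1}=B_*$ and
\[
B_n^\Phi x=\Phi B_n\Phi^*x+(x-\Phi\Phi^*x)/N .
\]
These operators satisfy Lemma~\ref{l:chain}(i) on $\KK$. For $n\leq pN$, $B_n^\Phi$ depends on $\Phi$ only through $\Phi P_n$.

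Since $\Delta_n(x^*)\geq\rho^p\geq1/2$, there exists $\varepsilon_1>0$, depending only on $k$, $\Lambda$, and $N$, such that $\Delta_n(x^*)\geq\varepsilon_1(1+\|x^*\|)$. Let $\eta>0$ and $\varepsilon_0=\varepsilon_1e^{-1/\eta}$. Let $\varphi$ be the continuous function equal to $0$ on $[0,\varepsilon_0]$, to $\eta\log(\cdot/\varepsilon_0)$ on $[\varepsilon_0,\varepsilon_1]$, and to $1$ beyond $\varepsilon_1$. Define
\begin{equation}\label{e:glue}
\varphi_n(x)=\varphi\Big(\frac{\Delta_n(\Phi^*x)}{1+\|x\|}\Big),\qquad
\widetilde Bx=B_1^\Phi x+\sum_{n=1}^{pN}\varphi_n(x)\big(B_{n+1}^\Phi x-B_n^\Phi x\big).
\end{equation}
Then $\widetilde B$ vanishes at $\xb=\Phi x^*$.

Restrict \eqref{e:glue} to a segment traversed at unit speed, and differentiate almost everywhere. Since $1\geq\varphi_1\geq\varphi_2\geq\cdots\geq0$, we obtain a convex combination of the derivatives of the $B_n^\Phi$, plus the terms $\varphi_n'\,(B_{n+1}^\Phi x-B_n^\Phi x)$. Near a point where $\Delta_n(\Phi^*x)=0$, the function $\varphi_n$ vanishes. Elsewhere $|\varphi_n'|\leq K\eta/\Delta_n(\Phi^*x)$, because $\Delta_n(\Phi^*x)\leq K\|x\|$. By Lemma~\ref{l:chain}(iii), the additional terms have total norm at most $K\eta$. For $\eta$ small in terms of $k$, $\Lambda$, and $N$, integration shows that $\widetilde B$ is $2\mathsf C_1$-Lipschitzian and $\theta/(128\Lambda N)$-strongly monotone relative to $D$. Since $\mathsf C_2\Lambda N\leq\kappa$ and $\Lambda\leq\sqrt m$, the operator $B=\widetilde B/(2\mathsf C_1)$ defines an instance of the required kind.

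\medskip\noindent\emph{Step 2: the information obtained by the method.}
Fix the seed. Consider a fictitious run, in which the value of $\widetilde B$ at the $n$th point $x^n$ is computed from \eqref{e:glue} with two changes. The sum is restricted to the indices $n'<n$. In each remaining $\Delta_{n'}$, the terms of the maximum which also occur in $\Delta_n$ are replaced by $0$. This answer depends only on $x^n$, $\Phi P_n$, and $s_1,\dots,s_{l(n)-1}$. Since $\varphi$ is nondecreasing, it equals $\widetilde Bx^n$ whenever $\varphi_n(x^n)=0$. The true and the fictitious runs therefore coincide on the event
\begin{equation}\label{e:good}
(\forall n\leq n_0)\quad\Delta_n(\Phi^*x^n)\leq\varepsilon_0(1+\|x^n\|).
\end{equation}

In the fictitious run, $x^n$ is a function of $\Phi P_{n-1}$ and $s_1,\dots,s_{l(n)-1}$. For $l\geq l(n)$, the vector $\xi=L_l\Phi^*x^n$ is thus independent of $s_l$. Since $\|a+\frac12(e-o-u\one)\|\leq2\|\xi\|$, Hoeffding's inequality shows that $\psi_{s_l}(\xi)>0$ has probability at most $e^{-k\theta^2/32}\leq1/(8\kappa^3)$. There are at most $p^2N\leq\kappa^3$ pairs $(n,l)$.

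Next, let $\iota\notin I_{n-1}$. Given the bits and $\Phi P_{n-1}$, the basis vector assigned to $\iota$ is uniform among at least $M-\dim\EE$ candidates. Hence $|(\Phi^*x^n)_\iota|^2$ has conditional mean at most $k\|x^n\|^2/(M-\dim\EE)$. By Markov's inequality, for $M$ large, the probability that one of these coordinates violates \eqref{e:good} is at most $1/8$. Altogether, \eqref{e:good} has probability at least $3/4$.

\medskip\noindent\emph{Step 3: the error.}
The contribution of $u_l$ and $(z_{l,t})_t$ to $\|x^*\|_D^2$ is $\rho^{2l-2}(1+\scal{s_l}{\one}+N/\Lambda)$, and $\rho^{2p}\geq1-\theta$. The links $l>\lfloor p/2\rfloor$ therefore account for a fraction at least
\[
\frac{(1-\theta)(p/2)(1+N/\Lambda)}{p(2+N/\Lambda)+1}>\frac3{10}
\]
of $\|\xb\|_D^2$. Suppose that \eqref{e:good} holds and that $\|\widehat x-\xb\|_D^2\leq\|\xb\|_D^2/4$. Then $\|\widehat x\|\leq K$, so the coordinates of $\Phi^*\widehat x$ in these links are at most $K\varepsilon_0$ in absolute value. This is a contradiction if $\eta$, which is chosen before $M$, is small enough. The method thus fails on the random instance with probability at least $3/4$ for every seed. By averaging, it fails with probability at least $3/4$ on some fixed instance.
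\end{proof}

\begin{remark}
For $\mathsf C\log\kappa\leq m\leq\kappa$ and $\chi=m$, the bounds of Theorems~\ref{t:up}(a) and~\ref{t:low} differ by a factor $O(\log^{7/2}\kappa)$. This comparison concerns the cost of halving the error. We do not claim that the factor $\sqrt m$ must be paid again at every later halving, nor that Theorem~\ref{t:up}(a) is optimal for $m>\kappa$.
\end{remark}

\section{Monotone inclusions involving composite operators}\label{s:5}

We return to the problem of \cite{CP12} and \cite[Section~4]{Vu}, in the strongly monotone case. The algorithm now selects the primal step size and all the dual ones. We write $B\,\square\,C=(B^{-1}+C^{-1})^{-1}$.

\begin{problem}\label{p:2}
Let $\HH_0,\dots,\HH_n$ be real Hilbert spaces, let $y_i\in\HH_i$, and let $\mu_0,\dots,\mu_n$ lie in an interval $[\underline\mu,\overline\mu]$ with $\underline\mu>0$. On $\HH_0$, let $A_0$ be maximally monotone and let $C_0$ be monotone and $\nu_0$-Lipschitzian, with $A_0+C_0$ $\mu_0$-strongly monotone. For $1\leq i\leq n$, let $L_i\colon\HH_0\to\HH_i$ be linear and bounded. On $\HH_i$, let $B_i$ be maximally monotone and let $C_i^{-1}\colon\HH_i\to\HH_i$ be monotone and $\nu_i$-Lipschitzian, with $B_i^{-1}+C_i^{-1}$ $\mu_i$-strongly monotone. The problem is to find a primal solution $\xb_0$ and dual solutions $\xb_1,\dots,\xb_n$ such that
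\[
y_0-\sum_{i=1}^nL_i^*\xb_i\in A_0\xb_0+C_0\xb_0,\qquad
\xb_i\in(B_i\,\square\,C_i)(L_i\xb_0-y_i)\quad(1\leq i\leq n).
\]
\end{problem}

\begin{corollary}\label{c:pd}
In Problem~\ref{p:2}, let $\kappa\geq1$ satisfy
\[
\kappa\geq\max_{0\leq i\leq n}\frac{\nu_i}{\mu_i}+\Big\|\sum_{i=1}^n\frac{L_i^*L_i}{\mu_0\mu_i}\Big\|^{1/2}.
\]
Set $m=n+1$, $\alpha=\kappa\underline\mu$, $\beta=\kappa\overline\mu$, and
\begin{align*}
Ax&=(A_0x_0-y_0)\times(B_1^{-1}x_1+y_1)\times\cdots\times(B_n^{-1}x_n+y_n),\\
Bx&=\Big(C_0x_0+\sum_{i=1}^nL_i^*x_i,\;C_1^{-1}x_1-L_1x_0,\;\dots,\;C_n^{-1}x_n-L_nx_0\Big).
\end{align*}
Starting from any $z^0$, let $z^{j+1}=(z^j)^+$ be generated by Algorithm~\ref{a:main}, with $\tau$ as in Theorem~\ref{t:up}{\rm(a)}. Then the following hold.
\begin{enumerate}
\item Problem~\ref{p:2} has a unique solution $\xb$, and $\sum_i\mu_i\|z_i^j-\xb_i\|^2\leq4^{-j}\sum_i\mu_i\|z_i^0-\xb_i\|^2$ for every $j$.
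\item Each call applies $C_0$, $C_i^{-1}$, $L_i$, $L_i^*$, and the resolvents of positive multiples of $A_0$ and $B_i^{-1}$ at most $O(\ell^3\kappa\sqrt m+\ell^2m)$ times each.
\end{enumerate}
\end{corollary}
\begin{proof}
By the definition of $\square$, the solutions of Problem~\ref{p:2} are the zeros of $A+B$. This operator is maximally monotone, and it is $1$-strongly monotone relative to $W=\diag(\mu_0,\dots,\mu_n)$. It therefore has a unique zero \cite{livre}. Relative to $W$, the separable part and the skew part of $B$ are Lipschitzian, with constants given by the two terms in the lower bound on $\kappa$. Hence Problem~\ref{p:1} applies with $D=\kappa W$, and both assertions follow from Theorem~\ref{t:up}.
\end{proof}

\begin{remark}
The algorithm of Corollary~\ref{c:pd} uses only $\kappa$, $\underline\mu$, and $\overline\mu$, and none of the individual constants $\mu_i$, $\nu_i$, and $\|L_i\|$. The instance of Theorem~\ref{t:low} does not have the special coupling pattern of Problem~\ref{p:2}, so we do not claim that the factor $\sqrt m$ is necessary for this subclass.
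\end{remark}

\end{document}
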